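\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremp}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem*{problem}{Problem}

\def\rr{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathrm{Id}}

\title{A short proof of the matroid Helly theorem for ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the matroid Helly theorem for ellipsoids of volume one, due to Sarkar, Xue, and Sober\'on, with the optimal rank bound $d(d+3)/2-1$. It uses the log-concavity of the determinant and one application of Helly's theorem, and needs neither algebraic topology nor John's theorem. The same proof covers positive definite affine images of an arbitrary set. We also remove the prime power condition from their Tverberg theorem for ellipsoids.
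\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Two basic results on how convex sets intersect are the theorems of Helly and Tverberg. By Helly's theorem, \textit{if finitely many convex sets in $\rr^d$ have no common point, then some $d+1$ or fewer of them have no common point} \cite{Hel23}. By Tverberg's theorem, \textit{any $(r-1)(d+1)+1$ points of $\rr^d$, not necessarily distinct, can be split into $r$ groups whose convex hulls share a point} \cite{Tve66}.

Quantitative versions of these results ask for a large intersection. They go back to the following theorem.

\begin{theoremp}[B\'ar\'any, Katchalski, Pach 1982 \cite{BKP82}]
If finitely many convex sets in $\rr^d$ meet in a set of volume less than $d^{-2d^2}$, then some $2d$ or fewer of them meet in a set of volume less than one.
\end{theoremp}

Nasz\'odi \cite{Nas16} and Brazitikos \cite{Bra17} improved the constant, and Ivanov recently proved a colorful version with $2d$ colors \cite{Iva26}. All these results lose volume, and for $d \ge 2$ they must. Sarkar, Xue, and Sober\'on \cite{SXS21} showed that there is no loss if the volume has to be witnessed by a set from a suitable family, such as an ellipsoid.

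Their main theorem is phrased for matroids. A \textit{matroid} on a finite set $V$ is a non-empty family $M$ of subsets of $V$, called \textit{independent}, that is closed under taking subsets and has the augmentation property: whenever $I, J \in M$ and $|I|>|J|$, some $v \in I \setminus J$ satisfies $J \cup \{v\} \in M$. The \textit{rank} $\rho(X)$ is the largest size of an independent subset of $X$.

\begin{theorem}[Matroid Helly for ellipsoids {\cite[Theorem 1.0.2]{SXS21}}]\label{thm-main}
Let $(F_v)_{v \in V}$ be convex sets in $\rr^d$, and let $M$ be a matroid on $V$ with rank function $\rho$. Suppose that $\bigcap_{v \in I} F_v$ contains an ellipsoid of volume one for every $I \in M$. Then $\bigcap_{v \in \tau} F_v$ contains an ellipsoid of volume one for some $\tau \subset V$ with
\[
\rho(V \setminus \tau) \le \frac{d(d+3)}{2}-1.
\]
\end{theorem}

Throughout the paper we write $n = d(d+3)/2$. Partition matroids give an earlier result of Dam\'asdi \cite{Dam17}.

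\begin{corollary}[Colorful Helly for ellipsoids]\label{cor-colorful}
Take $n$ non-empty finite families of convex sets in $\rr^d$. If any $n$ sets, one from each family, contain a common ellipsoid of volume one, then so do all the sets of some family.
\end{corollary}

Ellipsoids depend on $n$ parameters, and those of volume at least one inside a given convex set form a convex set of parameters. Theorem \ref{thm-main} with $n$ in place of $n-1$ therefore follows from Kalai and Meshulam's matroid Helly theorem for convex sets \cite{KM05}, for which Sober\'on has recently given a new proof \cite{Sob26}. The difficulty is to save the last unit. We know of two earlier methods.

\begin{itemize}
\item \textbf{With topology.} Sarkar, Xue, and Sober\'on work in the hypersurface of ellipsoids of volume exactly one. They show that the relevant subsets are contractible, bound the Leray number of the nerve by the nerve lemma and a homology argument, and apply the topological theorem of \cite{KM05}. This also handles affine images of sets other than the ball.

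\item \textbf{With John's theorem.} Dam\'asdi, F\"oldv\'ari, and Nasz\'odi \cite[Proposition 1.4]{DFN21} prove Corollary \ref{cor-colorful} for convex bodies. They first deduce the uncolored case, known to Behrend for $d=2$ \cite{Beh37}, from both directions of John's characterization of the largest inscribed ellipsoid \cite{Joh48}. The unit is saved by John's bound of $n$ on the number of contact points needed. They then show that there is a unique lowest ellipsoid of volume one, prove that $n-1$ of the sets determine it, and finish with an extremal argument. This is the simplest earlier argument we know. It is written for color classes, although Step 3 below could be added to it to handle matroids.
\end{itemize}

Our proof replaces both with one observation: \textit{a convex set that contains an ellipsoid also contains its center}. We regard the center as a degenerate ellipsoid, and we regard the volume condition as one more convex set of parameters. The center satisfies every constraint except the volume condition. This forces the volume condition to use up one of the $n+1$ places in Helly's theorem, which saves the unit. No uncolored, colorful, or matroid version of the result is used as an input, and no geometry of ellipsoids is involved beyond their parametrization.

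The rest of the proof consists of known ideas. The parametrization is that of Gruber \cite{Gru08} and of \cite{SXS21}. Choosing the subfamily whose optimal point is worst is Lov\'asz's method for the colorful Helly theorem (see \cite{Bar82}), which is also used in \cite{DLOR17, DFN21}. Its combination with matroid augmentation is in the spirit of Kalai and Meshulam's argument for collapsible complexes \cite{KM05}. Adding a sublevel set of the objective function before applying Helly's theorem is standard for LP-type problems; see \cite{Ame94}.

The whole proof is in Section \ref{sec-proof}, and Section \ref{sec-variations} describes variations. Section \ref{sec-tverberg}, which is not needed for Theorem \ref{thm-main}, saves the same unit in Tverberg's theorem. We end with remarks and a question in Section \ref{sec-remarks}.

\section{Helly results with an elementary proof}

Let $W$ be the space of pairs $(a,A)$, where $a \in \rr^d$ and $A$ is a real symmetric $d \times d$ matrix. With the norm given by $\|(a,A)\|^2 = |a|^2 + \tr(A^2)$, it is a Euclidean space of dimension $n$. Consider the closed set
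\[
D = \{(a,A) \in W : A \mbox{ is positive semidefinite and } \det A \ge 1\}.
\]
The matrices that occur in $D$ are positive definite, and $D$ is convex by the classical log-concavity of the determinant. Indeed, if $A, A'$ are positive definite, $\mu_1, \ldots, \mu_d$ are the eigenvalues of $A^{-1/2}A'A^{-1/2}$, and $t \in [0,1]$, then
\[
\det((1-t)A+tA') = \det A \prod_{i} (1-t+t\mu_i) \ge \det A \prod_{i} \mu_i^t = (\det A)^{1-t}(\det A')^t.
\]

\subsection{Affine images of an arbitrary set}\label{sec-proof}

Let $B_d$ be the ball of volume one centered at the origin. By the polar decomposition, the ellipsoids are the sets $a+AB_d$ with $A$ symmetric positive definite, and such a set has volume $\det A$. Theorem \ref{thm-main} is thus the case $K=B_d$ of the next result. For open sets $F_v$ and an open set $K$ of volume one, this is \cite[Theorem 3.1.3]{SXS21}.

\begin{theorem}[Matroid Helly for affine images]\label{thm-affine}
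Let $K \subset \rr^d$ be non-empty, and call $a+AK$ a \emph{copy} of $K$ if $a \in \rr^d$ and $A$ is symmetric positive definite with $\det A = 1$. Let $(F_v)_{v \in V}$ be convex sets in $\rr^d$, and let $M$ be a matroid on $V$ with rank function $\rho$. If $\bigcap_{v \in I} F_v$ contains a copy of $K$ for every $I \in M$, then $\bigcap_{v \in \tau} F_v$ contains a copy of $K$ for some $\tau \subset V$ with $\rho(V \setminus \tau) \le n-1$.
\end{theorem}

\begin{proof}
Translating $K$ does not change its family of copies, so assume $0 \in K$. For each $I \in M$ fix a copy $a_I + A_I K \subset \bigcap_{v \in I} F_v$. For $v \in V$, consider the (possibly empty) polytope
\[
C_v = \conv \{ (a_I, A_I),\ (a_I, 0) : v \in I \in M \} \subset W.
\]
Then
\begin{equation}\label{eq-key}
(a,A) \in C_v \quad \Longrightarrow \quad a + AK \subset F_v \ \mbox{ and } \ (a,0) \in C_v,
\end{equation}
since both conclusions hold at the points that generate $C_v$ and are preserved by convex combinations.

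\textbf{Step 1: choosing the copy.} For $I \in M$, the set $D \cap \bigcap_{v \in I} C_v$ is closed and convex, and it contains $(a_I,A_I)$. It therefore has a unique point $x_I$ of least norm. Let $R = \max_{I \in M} \|x_I\|$, and let $J \in M$ be inclusion-minimal with $\|x_J\| = R$. Write
\[
x_J = (a,A), \qquad \tau = \{v \in V : x_J \in C_v\}.
\]
For $v \in \tau$, the set $C_v$ contains the segment from $(a,0)$ to $(a,A)$, and so it contains $(a,tA)$ for $t = (\det A)^{-1/d} \le 1$. By \eqref{eq-key}, the copy $a+tAK$ lies in $\bigcap_{v \in \tau} F_v$. It remains to bound $\rho(V \setminus \tau)$.

\textbf{Step 2: $|J| \le n-1$.} Let $U = \{x \in W : \|x\| < R\}$. By the definition of $x_J$, the $|J|+2$ convex sets
\[
U, \qquad D, \qquad C_v \quad (v \in J)
\]
have no common point. If we omit any one of them, the others do have a common point:
\begin{itemize}
\item if we omit $U$, take $x_J$;
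\item if we omit $C_v$, take $x_{J \setminus \{v\}}$, which lies in $U$ by the minimality of $J$;
\item if we omit $D$, take $(a,0)$, which lies in each $C_v$ with $v \in J$ by \eqref{eq-key}, and lies in $U$ because $A \neq 0$.
\end{itemize}
Helly's theorem in $W$ gives $|J|+2 \le n+1$.

\textbf{Step 3: $\rho(V \setminus \tau) \le |J|$.} Otherwise, augmentation gives $v \in V \setminus \tau$ with $J \cup \{v\} \in M$. The point $x_{J \cup \{v\}}$ lies in $D \cap \bigcap_{u \in J} C_u$ and has norm at most $R$, so by uniqueness it equals $x_J$. Hence $x_J \in C_v$, which contradicts $v \notin \tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-colorful}]
Let $V$ be the disjoint union of the $n$ families, and call a subset independent if it has at most one member from each family. Every such subset extends to a full colorful choice, so Theorem \ref{thm-main} applies. The set $V \setminus \tau$ meets at most $n-1$ families, so $\tau$ contains a whole family.
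\end{proof}

\subsection{Further variations}\label{sec-variations}

Steps 2 and 3 use very little about matrices. They prove the following statement.

\begin{theorem}\label{thm-abstract}
Let $P$ be the orthogonal projection of $\rr^m$ onto a linear subspace $L$, and let $E \subset \rr^m \setminus L$ be convex. Let $(S_v)_{v \in V}$ be convex sets in $\rr^m$ with $P(S_v) \subset S_v$, and let $M$ be a matroid on $V$ with rank function $\rho$. If $E \cap \bigcap_{v \in I} S_v \neq \emptyset$ for every $I \in M$, then some $x \in E$ satisfies $\rho(\{v : x \notin S_v\}) \le m-1$.
\end{theorem}

\begin{proof}
Choose $w_I \in E \cap \bigcap_{v \in I} S_v$ for each $I \in M$. Use $\conv\{w_I : I \in M\} \subset E$ in place of $D$, and let $C_v = \conv\{w_I, Pw_I : v \in I \in M\}$, so that $P(C_v) \subset C_v \subset S_v$. Define $x_I$, $J$, and $\tau$ as in Step 1. Since $x_J \notin L$, we have $\|Px_J\| < \|x_J\|$. Steps 2 and 3 now apply with $Px_J$ in place of $(a,0)$ and $m$ in place of $n$, and we take $x = x_J$.
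\end{proof}

This recovers several variations from \cite[Section 3]{SXS21}.

\begin{example}[Other functions and fewer parameters]
In $W$, take $L = \rr^d \times \{0\}$ and $S_v = \{(a,A) : a+AK \subset F_v\}$, where $0 \in K$. We may impose any convex condition on the positive definite matrix $A$, such as $\tr A = 1$, or $f(A) \ge 1$ for a function $f$ with convex superlevel sets. The rank bound is still $n-1$. Passing to the subspace where $A$ is diagonal lowers it to $2d-1$, and passing to the subspace $a=0$ lowers it to $d(d+1)/2-1$.
\end{example}

\begin{example}[Enclosing ellipsoids]
In $W$, take $L = \{0\}$, $E=D$, and $S_v = \{(a,A) : a+AF_v \subset B_d\}$. A pair $(a,A) \in D$ lies in $S_v$ exactly when $F_v \subset A^{-1}(B_d - a)$, and these sets are all the ellipsoids of volume at most one. So Theorem \ref{thm-main} also holds for the property that the union of the sets is contained in an ellipsoid of volume one.
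\end{example}

\section{Quantitative Tverberg results for any number of parts}\label{sec-tverberg}

For zonotopes, Sarkar, Xue, and Sober\'on save a dimension by forgetting one coordinate of the parameter space. They note that they did not find such a reduction for ellipsoids \cite[Sections 2.1 and 2.2]{SXS21}. Their idea does work if one forgets the direction of the identity matrix.

Let $\pi : W \to \rr^{n-1}$ be a linear map whose kernel is spanned by $(0,\Id)$. For a convex set $F \subset \rr^d$, put
\[
S(F) = \pi\big(\{(a,A) \in D : a + AB_d \subset F\}\big).
\]
This is a linear image of a convex set, so it is convex.

\begin{lemma}\label{lem-nested}
Convex sets $F_1, \ldots, F_r$ in $\rr^d$ contain a common ellipsoid of volume one if and only if $S(F_1), \ldots, S(F_r)$ have a common point.
\end{lemma}

\begin{proof}
A common ellipsoid $a+AB_d$ gives the common point $\pi(a,A)$. Conversely, a common point lifts to pairs $(a,A_j) \in D$ with $a+A_jB_d \subset F_j$, whose matrices differ by multiples of $\Id$. Let $A$ be the one of least trace, so that $A_j = A + t_j\Id$ with $t_j \ge 0$. The matrix $A_j^{-1}A$ is symmetric with eigenvalues in $(0,1]$, and hence $AB_d \subset A_jB_d$. Thus $a+AB_d$ lies in every $F_j$, and we may shrink it to volume one.
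\end{proof}

The next result was proved for prime powers $r$ in \cite[Theorem 4.2.1]{SXS21}, using the topological Tverberg theorem. For other $r$, the bound given there is $(r-1)(n+1)+1$.

\begin{theorem}[Tverberg for ellipsoids]\label{thm-tverberg}
For every positive integer $r$, any $(r-1)n+1$ ellipsoids of volume one in $\rr^d$ can be split into groups $\mathcal{A}_1, \ldots, \mathcal{A}_r$ so that the sets $\conv(\cup \mathcal{A}_j)$ contain a common ellipsoid of volume one.
\end{theorem}

\begin{proof}
Represent each ellipsoid $a+AB_d$ by the point $\pi(a,A) \in \rr^{n-1}$, and take a Tverberg partition of these points. The convex set $S(\conv(\cup \mathcal{A}_j))$ contains the points of the $j$-th group, and hence their convex hull. These $r$ sets therefore have a common point, and Lemma \ref{lem-nested} applies.
\end{proof}

By John's theorem, every convex body of volume one contains an ellipsoid of volume $d^{-d}$ \cite{Joh48}. It follows that any $(r-1)n+1$ convex bodies of volume one can be split into $r$ groups whose convex hulls meet in a set of volume at least $d^{-d}$.

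\section{Final remarks and open problems}\label{sec-remarks}

\subsection{Optimality}

The bound $n-1$ in Theorem \ref{thm-main} is known to be optimal. Gruber's results on contact points \cite{Gru88} yield $n$ half-spaces with no common ellipsoid of volume one, any $n-1$ of which have one \cite{Dam17, DFN21, SXS21}. Take $n-1$ color classes, each consisting of these half-spaces. Every colorful choice satisfies the hypothesis, but $\tau$ must miss a member of each class.

\subsection{Representations by convex sets}

Lemma \ref{lem-nested} shows that the subfamilies containing a common ellipsoid of volume one form the nerve of a family of convex sets in $\rr^{n-1}$. Every theorem about such nerves therefore has a version for ellipsoids with no loss of volume. The theorem of Kalai and Meshulam for convex sets \cite{KM05} gives a second proof of Theorem \ref{thm-main} in this way. The $(p,q)$ theorem of Alon and Kleitman \cite{AK92} transfers for $p \ge q \ge n$, whereas \cite[Section 5]{SXS21} assumes $q>n$.

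Unlike the proof of Theorem \ref{thm-affine}, the proof of the lemma uses the shape of the ball, through the inclusion $AB_d \subset (A+t\,\Id)B_d$. We do not know whether its conclusion extends to other sets.

\begin{problem}
Let $K \subset \rr^d$ be a convex body and $\mathcal{F}$ be a finite family of convex sets in $\rr^d$. Do the subfamilies of $\mathcal{F}$ that contain a common copy of $K$, in the sense of Theorem \ref{thm-affine}, always form the nerve of a family of convex sets in $\rr^{n-1}$?
\end{problem}

\end{document}
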